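# Multiobjective LQ Control Processes: Sharp Bounds for Superpositions of Pareto Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Markov control processes with linear dynamics, unconstrained controls and $q$ nonnegative quadratic costs, each with its own discount factor. We assume that some policy has finite costs and that every control direction is penalized. We ask how many policies are needed, in the worst case over all dimensions, for their affine combinations to match every policy up to a total excess of $\varepsilon$ times its total cost. For fixed $\varepsilon$ the answer has order exactly $q^d$, where $d\ge0$ is the least integer with $\tan^2(\pi/(4d+6))\le\varepsilon$. For fixed $q$ it has order exactly $\log^{2q-2}(1/\varepsilon)$. If the excess in each cost is limited to a fixed fraction of the mean cost, the answer is $\exp(q^{1/3+o(1)})$. Except possibly at the threshold values of $\varepsilon$ in the first result, these orders are attained by Pareto policies for a list of weights that does not depend on the model. By contrast, for small $\varepsilon$, lotteries can require $e^{cq}$ policies, and $\varepsilon^{-(q-1)/2}$ in order for fixed $q$.

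*2020 Mathematics Subject Classification:* 93E20, 49N10, 90C29, 41A46.

*Keywords and phrases:* Markov control processes, multiobjective linear–quadratic control, Pareto optimality, scalarization, reduced bases.

## 1 Introduction

A controller who faces $q$ costs $V(u)=(V_1(u),\dots,V_q(u))$ usually wants to see the available trade-offs before selecting a policy $u$. Hernández-Lerma and Romera [10] showed, for Markov control processes (MCPs) on Borel spaces, that the proper Pareto policies with finite costs are the minimizers of the weighted costs

$$\lambda\cdot V(u),\qquad \lambda_1,\dots,\lambda_q>0. \tag{1.1}$$

Their worked example is a linear–quadratic (LQ) system. They also raise the question of computation in uncountable spaces, and discuss criteria with different discount factors.

This characterization replaces one vector problem by a continuum of scalar ones. How many of them must actually be solved?

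The convex-analytic approach combines computed policies by lotteries. The number of policies needed can then be exponential in $q$, and a power of $1/\varepsilon$ for accuracy $\varepsilon$. A linear system allows another operation. Several policies can be run against the same disturbances, and their controls added with real coefficients of sum one. We call the result a *superposition*.

**Contributions of this paper.** We determine the worst-case number of policies whose superpositions approximate the whole Pareto set of an LQ problem. The controls are unconstrained, and Assumption 2.1 is in force. The dimensions and discount factors are arbitrary, and the coefficients may be driven by an observed Markov chain on a Borel space.

We require that, for each policy $u$ with finite costs, some superposition $u'$ satisfy

$$\sum_i\big(V_i(u')-V_i(u)\big)^+\le\varepsilon\sum_iV_i(u). \tag{1.2}$$

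Our main result, Theorem 3.1, says that for fixed $\varepsilon$ the number needed is *polynomial* in $q$, and gives the exact exponent. One policy suffices for $\varepsilon=1/3$, $q$ policies for $\varepsilon=0.106$, and $q(q+1)/2$ policies for $\varepsilon=0.053$. The exponent changes precisely at the numbers $\tan^2(\pi/(4d+6))$.

Theorem 3.2 gives the exact order $\log^{2q-2}(1/\varepsilon)$ for fixed $q$. Theorem 3.3 treats the stronger requirement that each excess be at most a fixed fraction of the mean cost, and finds $\exp(q^{1/3+o(1)})$.

The constants involve no stability margin, condition number or other model data. Away from the thresholds in Theorem 3.1, the policies can be obtained by minimizing (1.1) for weights chosen before the model is known. The lower bounds allow arbitrary policies chosen with full knowledge of the model. They use models with many control variables.

**Related literature.** Scalarization of multiobjective LQ problems was studied by Mäkilä [15] and by Khargonekar and Rotea [12]. The closest work in control is that of Jadbabaie, Shah and Sinclair [11], who approximate the Pareto set by solving Riccati equations on a grid of weights. The size of such a grid is a power of $1/\varepsilon$ whose exponent grows linearly in $q$. Proposition 3.5 shows that this is unavoidable for methods that only select or randomize among computed policies. For other multiobjective MCPs, see [7] on several discount factors, [8] on set-valued dynamic programming, and [13] on exact Pareto sets of finite models.

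Several of our tools come from elsewhere.

- The affine structure of closed-loop responses, and its use in finite-dimensional approximation, are standard [3].
- Approximating parametric quadratic problems in the span of a few solutions is the reduced basis method [14]. Spaces of Taylor coefficients are studied in [1].
- The upper bound in Theorem 3.2 follows the dyadic argument of Cohen, Dahmen, Dolbeault and Somacal [5], who obtain the corresponding rate for diffusion equations with high contrast.
- Chebyshev polynomials and tridiagonal extremal examples are classical in the theory of Krylov methods [16].
- The separate treatment of a few large weights in Theorem 3.3 resembles a device in [4].

To our knowledge, the exact exponent in Theorem 3.1, the matching lower bound in Theorem 3.2, and Theorem 3.3 are new, also for static quadratic problems.

**Organization of the paper.** Section 2 describes the model and Section 3 states the results. In Section 4 the control problem becomes a least-squares problem in Hilbert space. Sections 5 and 6 prove the upper and lower bounds. Section 7 deals with lotteries and general MCPs, and Section 8 contains some closing comments.

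**Remark 1.1 (Notation).** Inequalities between vectors, and the positive part $v^+$, are taken componentwise. We write $\lambda\gg0$ if all components are positive. The vector of ones is $\mathbf 1$, the $\ell_p$-norm is $|\cdot|_p$, and $|\cdot|=|\cdot|_2$.

## 2 Multiobjective LQ control processes

Let $\{\xi_t\}$ be an uncontrolled Markov chain on a Borel space. The state is the pair $(\xi_t,x_t)$, whose initial distribution is fixed. The component $x_t$ and the control $a_t$ range over Euclidean spaces, and

$$x_{t+1}=F(\xi_{t+1})x_t+G(\xi_{t+1})a_t+w(\xi_{t+1}). \tag{2.1}$$

For $i=1,\dots,q$ we are given a discount factor $\delta_i\in(0,1)$ and a cost

$$c_i(\xi,x,a):=|C_i(\xi)x+D_i(\xi)a+e_i(\xi)|^2. \tag{2.2}$$

All coefficients are Borel functions. The LQ example of [10] is the scalar case with i.i.d. $\xi_t$, $w(\xi)=\xi$, the other coefficients constant, and one discount factor.

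**Policies.** Let $U_0,U_1,\dots$ be independent uniform random variables, independent of $x_0$ and the chain. A *policy* is a control process $u=\{a_t\}$ in which $a_t$ is a measurable function of $(x_0,\xi_0,\dots,\xi_t,U_0,\dots,U_t)$. Processes that agree almost surely are identified.

Every randomized history-dependent policy can be realized in this way. Conversely, the conditional laws of $a_t$ given the state–action history define such a policy, with the same law for the state–action process. Put

$$V_i(u):=(1-\delta_i)\,E\sum_{t=0}^\infty\delta_i^t\,c_i(\xi_t,x_t,a_t), \tag{2.3}$$

and let $\Pi_0$ be the set of policies for which all $q$ costs are finite. The following is assumed throughout.

**Assumption 2.1.** (a) $\Pi_0$ is nonempty.

(b) The matrix $\sum_iD_i(\xi)^{\mathsf T}D_i(\xi)$ is positive definite for every $\xi$.

We call such a model an *LQ model*. By Lemma 4.1 below, $\Pi_0$ is an affine space, and for each $\lambda\gg0$ a unique policy $u_\lambda$ attains

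$$h(\lambda):=\min_{u\in\Pi_0}\lambda\cdot V(u). \tag{2.4}$$

It is a proper Pareto policy, by the argument for Theorem 3.2(c) in [10].

**Superpositions.** A superposition of $u^1,\dots,u^n\in\Pi_0$ is a policy $u=\sum_j\beta_ju^j$ with real constants $\beta_j$ of sum one. To implement it, the controller simulates $n$ copies of (2.1) along the observed sequence $\{\xi_t\}$ and combines their controls. Its costs are positive semidefinite quadratic forms in $\beta$.

**Definition 2.2.** Let $p\in\{1,\infty\}$ and $\varepsilon>0$. A finite subset of $\Pi_0$ is *$(\varepsilon,p)$-generating* if, for every $u\in\Pi_0$, some superposition $u'$ of its members satisfies

$$\big|(V(u')-V(u))^+\big|_p\le\varepsilon\,|V(u)|_1. \tag{2.5}$$

(a) $N_p(q,\varepsilon)$ is the least $n$ such that every LQ model with $q$ criteria has an $(\varepsilon,p)$-generating set of at most $n$ policies.

(b) $N_p^*(q,\varepsilon)$ is the least length of a list of weights $\lambda\gg0$ whose policies $u_\lambda$ are $(\varepsilon,p)$-generating in every LQ model with $q$ criteria.

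Clearly $N_p\le N_p^*$, $N_\infty\le N_1$ and $N^*_\infty\le N^*_1$. Since zero costs can be added to a model, $N_p$ is nondecreasing in $q$.

## 3 Generating sets of Pareto policies

For $d=0,1,\dots$ let

$$\varepsilon_d:=\tan^2\frac{\pi}{4d+6}. \tag{3.1}$$

**Theorem 3.1.** (a) *If $\varepsilon\ge\varepsilon_d$, then $N_1(q,\varepsilon)\le\binom{q+d-1}{d}$ for all $q$. If $\varepsilon>\varepsilon_d$, the same bound holds for $N_1^*(q,\varepsilon)$.*

(b) *If $d\ge1$ and $\varepsilon<\varepsilon_{d-1}$, there is $c=c(d,\varepsilon)>0$ such that $N_1(q,\varepsilon)\ge c\,q^d$ for all $q$.*

*Hence, for fixed $\varepsilon$, $N_1(q,\varepsilon)$ has order exactly $q^d$, where $d$ is the least index with $\varepsilon_d\le\varepsilon$.*

**Theorem 3.2.** *For each $q\ge2$ there are constants $c_q,C_q>0$ such that, for $0<\varepsilon\le1/2$ and $p\in\{1,\infty\}$,*

$$c_q\log^{2q-2}(1/\varepsilon)\le N_p(q,\varepsilon)\le N_p^*(q,\varepsilon)\le C_q\log^{2q-2}(1/\varepsilon).$$

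**Theorem 3.3.** *There is an absolute constant $C$ such that, for $q\ge2$ and $0<\varepsilon\le1/2$,*

$$2^{k-2}\le N_\infty(q,\varepsilon)\le N_\infty^*(q,\varepsilon)\le q^{C\varepsilon^{-1/3}\log(1/\varepsilon)},$$

*where $k:=\lfloor\min\{q/4,(16\varepsilon)^{-1/3}\}\rfloor$. In particular, for fixed $\eta>0$, both $N_\infty(q,\eta/q)$ and $N^*_\infty(q,\eta/q)$ equal $\exp(q^{1/3+o(1)})$ as $q\to\infty$.*

With $p=\infty$ and $\varepsilon=\eta/q$, condition (2.5) says that no cost increases by more than $\eta$ times the mean of the $q$ costs.

The errors can also be measured from the *virtual minimum* $V^*$, defined by $V_i^*:=\inf_uV_i(u)$. In [10], a policy that minimizes $|V(u)-V^*|$ is called a *strong Pareto policy*.

**Corollary 3.4.** *For the lists of weights constructed in the proofs of Theorems 3.1–3.3, the right-hand side of (2.5) can be replaced by $\varepsilon|V(u)-V^*|_1$. For $p=1$, the resulting superposition satisfies*

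$$|V(u')-V^*|\le(1+\varepsilon\sqrt q)\,|V(u)-V^*|.$$

In particular, these lists approximate strong Pareto policies with a relative error. The next result shows that both superposition and the structure of the model matter. The exponent $(q-1)/2$ in it is the familiar one from polyhedral approximation of convex bodies [6].

**Proposition 3.5.** *Let $q\ge2$, $p=1$ and $0<\varepsilon\le1/16$. Modify Definition 2.2(a) in either of the following ways.*

(a) *The model is LQ, but $V(u')$ must be a convex combination of the cost vectors of the $n$ policies.*

(b) *The model is an arbitrary finite MCP with nonnegative costs and one discount factor, and the occupation measure of $u'$ must be an affine combination of those of the $n$ policies.*

*In both cases the worst-case $n$ is at least $e^{\lfloor q/2\rfloor/8}$, and at least $c_q\varepsilon^{-(q-1)/2}$ for some $c_q>0$.*

With different discount factors, an exact finite-dimensional linear or semidefinite formulation may not exist, even for a scalar system.

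**Example 3.6.** Take $x_{t+1}=x_t+a_t$ and $x_0=1$, with

$$V_1=\sum_t\delta_1^tx_t^2,\qquad V_2=\sum_t\delta_2^ta_t^2,\qquad r:=\delta_2/\delta_1>1.$$

We claim that the Pareto set is not semialgebraic. Write $h(s):=h(1,s)$. Optimizing over the first control gives

$$h(s)=1+\min_a\big[sa^2+\delta_1h(rs)(1+a)^2\big].$$

Thus $k(s):=1/h(s)$ and $g(s):=(h(s)-1)/s$ take values in $[0,1]$ and satisfy

$$k(s)=\frac1{1+sg(s)},\qquad g(s)=\frac1{1+sk(rs)/\delta_1}.$$

Iterating these equations gives asymptotic expansions $\sum k_n(-s)^n$ and $\sum g_n(-s)^n$ as $s\downarrow0$. Their coefficients are nonnegative, $k_0=1$, and $k_{n+2}\ge g_{n+1}\ge r^nk_n$. So $k_{2n}\ge r^{n(n-1)}$, and the first expansion diverges for every $s\neq0$.

A semialgebraic function has a convergent Puiseux expansion at $0+$. Hence $h$ is not semialgebraic, and by the Tarski–Seidenberg theorem [2] neither is the Pareto set.

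## 4 A multiobjective least-squares problem

A *least-squares problem* (LSP) consists of a real Hilbert space $H=H_1\oplus\dots\oplus H_q$ and a nonempty closed affine subspace $\mathcal A\subset H$. Its costs are $V_i(y):=\|y_i\|^2$ for $y\in\mathcal A$. We define $h$ and generating sets as before, with affine combinations as superpositions. For $\lambda\gg0$, the projection theorem gives a unique minimizer $y_\lambda$ of $\lambda\cdot V$ on $\mathcal A$.

**Lemma 4.1.** *In an LQ model, $\Pi_0$ is an affine space, and there is an affine bijection from $\Pi_0$ onto an LSP that preserves $V$.*

*Proof:* Let $H_i$ be the space of sequences of random vectors $(Y_t)$ with $\sum_tE|Y_t|^2<\infty$. Define

$$R_i(u):=\Big(\sqrt{(1-\delta_i)\delta_i^t}\,\big[C_i(\xi_t)x_t+D_i(\xi_t)a_t+e_i(\xi_t)\big]\Big)_{t\ge0}.$$

By (2.1), $R=(R_1,\dots,R_q)$ is affine in $u$. Moreover $\Pi_0=R^{-1}(H)$ and $V_i(u)=\|R_i(u)\|^2$. By Assumption 2.1(b) and induction on $t$, the value $R(u)$ determines $u$.

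Suppose that $R(u^n)\to y$ in $H$. Along a subsequence, every term converges almost surely. If $x_t^n$ converges almost surely, then so does $a_t^n$, by Assumption 2.1(b), and hence so does $x_{t+1}^n$. Since $x_0$ is fixed, the controls converge to a policy $u$ with $R(u)=y$. Thus $R(\Pi_0)$ is closed. □

**Lemma 4.2.** *Every finite-dimensional LSP with $q$ criteria has an $(\varepsilon,p)$-generating set of at most $N_p(q,\varepsilon)$ points.*

*Proof:* Write $\mathcal A=b+\operatorname{range}D$ with $D$ injective. Consider the LQ model with one discount factor $\delta$, scalar state, $x_0=1$, $x_t=0$ for $t\ge1$, and costs $|b_ix+D_ia|^2/(1-\delta)$.

The map $y(u):=b+D\,Ea_0$ from $\Pi_0$ to $\mathcal A$ is affine, and Jensen's inequality gives $V(y(u))\le V(u)$. Each point of $\mathcal A$ is obtained with equality by taking $a_0$ constant and all later controls zero. Therefore $y(\cdot)$ maps a generating set to a generating set. □

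It is thus enough to prove the upper bounds for all LSPs and the lower bounds for finite-dimensional ones. Let

$$\Lambda_1:=[0,1]^q,\qquad\Lambda_\infty:=\{\lambda\ge0:|\lambda|_1\le1\}.$$

**Lemma 4.3.** *Let $\mathcal B$ be the affine hull of a finite subset of $\mathcal A$. That subset is $(\varepsilon,p)$-generating if*

$$\inf_{z\in\mathcal B}\lambda\cdot V(z)\le h(\lambda+\varepsilon\mathbf 1)\qquad\forall\lambda\in\Lambda_p. \tag{4.1}$$

*Proof:* Fix $y\in\mathcal A$. We have $|v^+|_p=\max_{\lambda\in\Lambda_p}\lambda\cdot v$, and each $V_i$ is convex. The minimax theorem [18] gives

$$\inf_{z\in\mathcal B}\big|(V(z)-V(y))^+\big|_p=\max_{\lambda\in\Lambda_p}\inf_{z\in\mathcal B}\lambda\cdot(V(z)-V(y)).$$

The right-hand side is at most $\varepsilon|V(y)|_1$, by (4.1) and the inequality $h(\lambda+\varepsilon\mathbf 1)\le(\lambda+\varepsilon\mathbf 1)\cdot V(y)$. The infimum on the left is attained because $\mathcal B$ is finite-dimensional and $|V(z)|_1=\|z\|^2$. □

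## 5 The upper bounds

All three upper bounds come from the following lemma.

**Lemma 5.1.** *Let $\omega\gg0$, $0\le\sigma<1$, $\varepsilon>0$ and $n:=\binom{q+d-1}d$. Suppose that a real polynomial $\rho$ of degree at most $d+1$ satisfies*

$$\rho(0)=1,\qquad\rho(x)^2\le\frac{\varepsilon}{x+\varepsilon}\quad\text{for }\sigma\le x\le1. \tag{5.1}$$

(a) *Every LSP has at most $n$ points whose affine hull $\mathcal B$ satisfies*

$$\inf_{z\in\mathcal B}\lambda\cdot V(z)\le h(\lambda+\varepsilon\omega)\quad\text{whenever }\sigma\omega\le\lambda\le\omega. \tag{5.2}$$

(b) *For each $\varepsilon'>\varepsilon$ there is a list of $n$ strictly positive weight vectors, independent of the LSP, whose minimizers satisfy (5.2) with $\varepsilon'$ in place of $\varepsilon$.*

*Proof:* Rescaling the spaces $H_i$, we may take $\omega=\mathbf 1$. If $0\in\mathcal A$, all the minimizers are zero and there is nothing to prove. Otherwise scale $\mathcal A$ so that $y_*:=y_{\mathbf 1}$ has norm one. Let $\mathcal L$ be the linear span of $\mathcal A$. It is closed, and

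$$\mathcal A=\{y\in\mathcal L:\langle y,y_*\rangle=1\}.$$

For $\lambda\in\mathbb R^q$, define a self-adjoint operator $A_\lambda$ on $\mathcal L$ by

$$\langle y,A_\lambda z\rangle=\sum_i\lambda_i\langle y_i,z_i\rangle.$$

It is linear in $\lambda$, its spectrum lies in $[\min_i\lambda_i,\max_i\lambda_i]$, and $A_{\mathbf 1}=I$. Minimizing a positive definite form on a hyperplane gives

$$y_\lambda=h(\lambda)A_\lambda^{-1}y_*,\qquad\frac1{h(\lambda)}=\langle y_*,A_\lambda^{-1}y_*\rangle\qquad(\lambda\gg0). \tag{5.3}$$

Now let $\sigma\mathbf 1\le\lambda\le\mathbf 1$. For $v\in\mathcal L$ put

$$\alpha:=\langle v,y_*\rangle,\qquad\beta:=\langle v,A_\lambda v\rangle,\qquad\Psi(v):=2\alpha-\beta.$$

If $\Psi(v)>0$, then $\alpha>0$ and $v/\alpha\in\mathcal A$. Since $\beta(2\alpha-\beta)\le\alpha^2$, we then have

$$\lambda\cdot V(v/\alpha)=\beta/\alpha^2\le1/\Psi(v). \tag{5.4}$$

The polynomial $P(x):=(1-\rho(x))/x$ has degree at most $d$. By (5.1),

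$$2P(x)-xP(x)^2=\frac{1-\rho(x)^2}{x}\ge\frac1{x+\varepsilon}\quad\text{on }[\sigma,1],$$

where the case $x=0$ follows by continuity. The spectral theorem and (5.3) give

$$\Psi\big(P(A_\lambda)y_*\big)\ge\langle y_*,(A_\lambda+\varepsilon I)^{-1}y_*\rangle=\frac1{h(\lambda+\varepsilon\mathbf 1)}. \tag{5.5}$$

(a) Let $W$ be the span of $\{A_\mu^dy_*:\mu\in\mathbb R^q\}$. The map $\mu\mapsto A_\mu^dy_*$ is a homogeneous polynomial of degree $d$ in $q$ variables, so $\dim W\le n$. The space $W$ contains $(A_\lambda+tI)^dy_*$ for all real $t$, and hence $A_\lambda^jy_*$ for $0\le j\le d$.

Thus $\mathcal B:=W\cap\mathcal A$ is a nonempty affine space of dimension at most $n-1$. It satisfies (5.2) by (5.4) and (5.5).

(b) Let $Z:=\{\zeta\in\mathbb R^q:\sum_i\zeta_i=0\}$ and

$$\Gamma:=\{\nu-(d/q)\mathbf 1:\ \nu\in\mathbb Z_{\ge0}^q,\ |\nu|_1=d\}\subset Z.$$

These $n$ points form the standard simplex lattice for interpolation by polynomials of degree at most $d$ on $Z$. Let $\ell_\gamma$, $\gamma\in\Gamma$, be the Lagrange polynomials.

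Our list consists of the weights $\mathbf 1+\eta\gamma$, for a small $\eta>0$. Let $W'$ be the span of their minimizers. Then $W'\cap\mathcal A$ is the affine hull of those minimizers. The constants implied below depend only on $q$, $d$ and $\rho$.

Put $T(\zeta):=\sum_{j=0}^d(-A_\zeta)^jy_*$. By (5.3) and the Neumann series, $W'$ contains the vectors

$$(I+\eta A_\gamma)^{-1}y_*=T(\eta\gamma)+O(\eta^{d+1}).$$

For $\zeta\in Z$ with $|\zeta|_\infty\le1$, interpolation gives

$$T(\zeta)=\sum_\gamma\ell_\gamma(\zeta/\eta)\,T(\eta\gamma),\qquad\ell_\gamma(\zeta/\eta)=O(\eta^{-d}).$$

So $T(\zeta)$ is within $O(\eta)$ of $W'$. Apply this to $t\zeta$ for $d+1$ fixed distinct values $t\in[0,1]$ and invert a Vandermonde matrix. It follows that each $A_\zeta^jy_*$ with $j\le d$ is within $O(\eta)$ of $W'$.

Write $\lambda=\zeta+t\mathbf 1$ with $\zeta\in Z$, $|\zeta|_\infty\le1$ and $t\in[0,1]$. Then some $v\in W'$ is within $O(\eta)$ of $P(A_\lambda)y_*$. By (5.5),

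$$\Psi(v)\ge\langle y_*,(A_\lambda+\varepsilon I)^{-1}y_*\rangle-O(\eta).$$

On $[0,1]$, the difference $(x+\varepsilon)^{-1}-(x+\varepsilon')^{-1}$ has a positive minimum. We can therefore choose $\eta$, independently of $\lambda$ and of the LSP, so that $\Psi(v)\ge1/h(\lambda+\varepsilon'\mathbf 1)$. Now (5.4) completes the proof. □

**Proof of Theorem 3.1(a).** Let $\theta:=\pi/(4d+6)$. Parametrize $x\in[0,1]$ by

$$x+\varepsilon_d=(1+\varepsilon_d)\sin^2\varphi,\qquad\theta\le\varphi\le\pi/2,$$

and set

$$\rho(x):=\sin\theta\,\frac{\sin((2d+3)\varphi)}{\sin\varphi}.$$

This is a polynomial of degree $d+1$ in $\sin^2\varphi$, and hence in $x$. Since $(2d+3)\theta=\pi/2$, we have $\rho(0)=1$. Also

$$\rho(x)^2\le\frac{\sin^2\theta}{\sin^2\varphi}=\frac{\varepsilon_d}{x+\varepsilon_d}.$$

Apply Lemma 5.1 with $\omega=\mathbf 1$ and $\sigma=0$, and then Lemma 4.3. □

For $\sigma>0$, take instead the Chebyshev polynomial of degree $d+1$ for $[\sigma,1]$, normalized by $\rho(0)=1$. On that interval,

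$$|\rho|\le2\Big(\frac{1-\sqrt\sigma}{1+\sqrt\sigma}\Big)^{d+1}\le2e^{-2(d+1)\sqrt\sigma}.$$

So for $\varepsilon\le1$, condition (5.1) holds with

$$d=\lceil\sigma^{-1/2}\log(8/\varepsilon)\rceil. \tag{5.6}$$

**Proof of the upper bound in Theorem 3.2.** It suffices to verify (4.1) for $p=1$. Since $h$ is homogeneous and nondecreasing, we may assume $|\lambda|_\infty=1$.

Let $\lambda_i':=\max\{\lambda_i,\varepsilon/2\}$, and let $\omega_i$ be the least integer power of two that is at least $\lambda'_i$. Then $\omega/2\le\lambda'\le\omega\le\mathbf 1$. One coordinate of $\omega$ equals one, so at most $q(2+\log_2(1/\varepsilon))^{q-1}$ vectors $\omega$ occur.

For each of them apply Lemma 5.1(b), with $\sigma=1/2$ and with $\varepsilon/4$, $\varepsilon/2$ in place of $\varepsilon$, $\varepsilon'$. By (5.6), each list has $O(\log^{q-1}(1/\varepsilon))$ members. The affine hull $\mathcal B$ of the minimizers from all these lists satisfies

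$$\inf_{\mathcal B}\lambda\cdot V\le\inf_{\mathcal B}\lambda'\cdot V\le h(\lambda'+\varepsilon\omega/2)\le h(\lambda+\varepsilon\mathbf 1).\qquad\square$$

**Proof of the upper bound in Theorem 3.3.** Let $\lambda\in\Lambda_\infty$, define $\lambda'$ as above, and put $\tau:=\varepsilon^{1/3}$. Let $\omega_i$ be the least of the numbers $\tau,2\tau,4\tau,\dots$ that is at least $\lambda_i'$. Then

$$\sigma\omega\le\lambda'\le\omega\le2\cdot\mathbf 1,\qquad\sigma:=\varepsilon^{2/3}/2.$$

If $\omega_i>\tau$, then $\lambda_i>\tau$, and this happens for at most $1/\tau$ indices. Hence the number of possible $\omega$ is at most

$$\big(1+q(1+\log_2(1/\tau))\big)^{1/\tau}.$$

For each $\omega$ apply Lemma 5.1(b) with $\varepsilon/8$ and $\varepsilon/4$. Each list has at most $q^d$ members, where $d=O(\varepsilon^{-1/3}\log(1/\varepsilon))$ by (5.6). The union of the lists has the asserted size. It satisfies (4.1) because $\lambda\le\lambda'$ and $\lambda'+\varepsilon\omega/4\le\lambda+\varepsilon\mathbf 1$. □

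**Proof of Corollary 3.4.** Let $y_i^\circ$ be the point of least norm in the closure of $\{y_i:y\in\mathcal A\}$. Then $\|y_i^\circ\|^2\ge V_i^*$, and

$$V_i(y)-V_i^*=\|y_i-y_i^\circ\|^2+\big(\|y_i^\circ\|^2-V_i^*\big).$$

Thus $V-V^*$ is the cost vector of an LSP in $\bigoplus_i(H_i\oplus\mathbb R)$. Its weighted minimizers correspond to the same policies, and our lists work for every LSP. This proves the first assertion. The second follows from

$$0\le V(u')-V^*\le V(u)-V^*+(V(u')-V(u))^+$$

and $|v|\le|v|_1\le\sqrt q\,|v|$. □

## 6 The lower bounds

**Proof of Theorem 3.1(b).** We first find a chain of $d$ scalar variables in which the last variable is indispensable. We then place many copies of this chain in a tensor product, so that their last variables point in many directions.

*Step 1: the chain.* Let $\theta:=\pi/(4d+2)$, so that $\varepsilon_{d-1}=\tan^2\theta$. Put

$$g_j:=\sin((2j+1)\theta)\quad(0\le j\le d),\qquad\kappa_j:=\sqrt{g_j/g_{j-1}}\quad(1\le j\le d).$$

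For $t=(t_0,\dots,t_d)$ define

$$f(t):=\sum_{j=1}^d\Big(\kappa_jt_{j-1}-\frac{t_j}{\kappa_j}\Big)^2=\sum_{j=1}^dg_{j-1}g_j\Big(\frac{t_{j-1}}{g_{j-1}}-\frac{t_j}{g_j}\Big)^2.$$

A telescoping sum of cotangents gives

$$\sum_{j=1}^d\frac1{g_{j-1}g_j}=\frac{\cot\theta-\cot((2d+1)\theta)}{\sin2\theta}=\frac1{2g_0^2}.$$

By the Cauchy–Schwarz inequality,

$$f(t)\ge2\quad\text{if }t_0=1\text{ and }t_d=0. \tag{6.1}$$

We have $g_1/g_0=1+2\cos2\theta$ and $g_{d-1}/g_d=\cos2\theta$. Also $g_{j-1}+g_{j+1}=2g_j\cos2\theta$ for $0<j<d$. Therefore

$$\sum_{j=1}^d(\kappa_j^2+\kappa_j^{-2})=1+(2d+1)\cos2\theta.$$

Put $\alpha_j:=(1+\kappa_j^2)^{1/2}$ and $\beta_j:=(1+\kappa_j^{-2})^{1/2}$. Then

$$M:=\sum_j(\alpha_j^2+\beta_j^2)=2(2d+1)\cos^2\theta,$$

$$f(\mathbf 1)=2-2(2d+1)\sin^2\theta=2-\varepsilon_{d-1}M. \tag{6.2}$$

*Step 2: the LSP.* Let $m$ be large, let $e:=\mathbf 1/\sqrt m\in\mathbb R^m$, and let $E_0:=e^\perp$. The variables are $v_j\in E_0^{\otimes j}$ for $1\le j\le d$, and we set $v_0:=1$. Define

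$$Y_j:=\alpha_j\,v_{j-1}\otimes e+\beta_j\,v_j\ \in\ E_0^{\otimes(j-1)}\otimes\mathbb R^m.$$

For $1\le i\le m$, let $V_{j,i}(v)$ be the squared norm of the part of $Y_j$ whose last index is $i$. This is an LSP with $q=dm$ criteria. The two summands of $Y_j$ are orthogonal, so

$$|V(v)|_1=\sum_j\big(\alpha_j^2|v_{j-1}|^2+\beta_j^2|v_j|^2\big). \tag{6.3}$$

Choose sets $S_j\subset\{1,\dots,m\}$ of size $\lfloor m\kappa_j^2/(1+\kappa_j^2)\rfloor$, and put $r_j:=|S_j|/m$. The indicator of $S_j$, normalized to have length one, can be written as

$$\chi_j=\sqrt{r_j}\,e-\sqrt{1-r_j}\,\zeta_j$$

with a unit vector $\zeta_j\in E_0$. Let $Z_0:=1$ and $Z_j:=\zeta_1\otimes\dots\otimes\zeta_j$.

For any $v$, put $t_j:=\langle v_j,Z_j\rangle$. Projecting $Y_j$ on the unit vector $Z_{j-1}\otimes\chi_j$ gives

$$\sum_j\sum_{i\in S_j}V_{j,i}(v)\ge f_m(t):=\sum_j\big(\alpha_j\sqrt{r_j}\,t_{j-1}-\beta_j\sqrt{1-r_j}\,t_j\big)^2. \tag{6.4}$$

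The coefficients of $f_m$ converge to those of $f$ as $m\to\infty$.

The point $v^S:=(Z_1,\dots,Z_d)$ has $t=\mathbf 1$ and total cost $M$. It gives equality in (6.4), because $e$ and $\zeta_j$ are constant on $S_j$.

*Step 3: counting dimensions.* Take an $(\varepsilon,1)$-generating set of $n$ points. Let $W\subset E_0^{\otimes d}$ be the span of their last components, and let $P_W$ be the orthogonal projection on $W$.

Choose the $S_j$ independently and uniformly among sets of the prescribed sizes. By permutation symmetry, the second moment matrix of $\zeta_j$ is $(m-1)^{-1}$ times the identity on $E_0$. Hence the mean of $|P_WZ_d|^2$ is $\dim W/(m-1)^d$. Fix sets for which

$$|P_WZ_d|^2\le n/(m-1)^d.$$

Let $v$ be a superposition that approximates $v^S$ in the sense of (2.5). Its total cost is at most $(1+\varepsilon)M$, so (6.3) gives $|v_j|^2\le(1+\varepsilon)M$ for $j\ge1$. The corresponding vector $t$ is therefore bounded independently of $m$. Since $v_d\in W$, and by (6.4),

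$$t_0=1,\qquad t_d^2\le\frac{(1+\varepsilon)Mn}{(m-1)^d},\qquad f_m(t)\le f_m(\mathbf 1)+\varepsilon M.$$

Suppose that $N_1(dm,\varepsilon)/m^d\to0$ along a sequence $m\to\infty$. By Lemma 4.2 and compactness, we obtain a limit $t$ with $t_0=1$ and $t_d=0$. By (6.2) it satisfies

$$f(t)\le f(\mathbf 1)+\varepsilon M=2-(\varepsilon_{d-1}-\varepsilon)M<2.$$

This contradicts (6.1). Thus $\liminf_mN_1(dm,\varepsilon)/m^d>0$, and monotonicity in $q$ completes the proof. □

**Proof of the lower bound in Theorem 3.2.** It suffices to take $p=\infty$. All constants below depend only on $q$. Let $k:=q-1$, let $L\ge1$ be an integer, and put

$$\Gamma:=\{0,1/L,\dots,(L^2-1)/L\}^k,\qquad n_0:=|\Gamma|=L^{2k}.$$

For $z\in\mathbb R^\Gamma$ define

$$V_i(z):=\sum_\gamma e^{-\gamma_i}z_\gamma^2\quad(i\le k),\qquad V_q(z):=\sum_\gamma(1-z_\gamma)^2.$$

For $s\in\mathbb R^k$, the weight $\lambda=(e^{s_1},\dots,e^{s_k},1)$ has the minimizer

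$$z_\gamma(s)=\Big(1+\sum_ie^{s_i-\gamma_i}\Big)^{-1}.$$

We have $|V(z(s))|_1\le qn_0$. Completing the square shows that

$$\lambda\cdot V(z)-\lambda\cdot V(z(s))\ge|z-z(s)|^2.$$

Suppose that there is a generating set with fewer than $n_0$ points. Choose a unit vector $\nu\in\mathbb R^\Gamma$ orthogonal to all of them. Applying (2.5) to $z(s)$ gives

$$|\nu\cdot z(s)|^2\le\varepsilon qn_0\Big(1+\sum_ie^{s_i}\Big)\qquad\forall s\in\mathbb R^k. \tag{6.5}$$

We show that this forces $\varepsilon\ge e^{-CL}$. Write $\bar s:=(s_1+\dots+s_k)/q$ and define

$$K(s):=\frac{e^{\bar s}}{1+\sum_ie^{s_i}},\qquad\Phi(s):=e^{\bar s}\,\nu\cdot z(s)=\sum_\gamma b_\gamma K(s-\gamma),$$

where $b_\gamma:=\nu_\gamma e^{\bar\gamma}$. Then $|b|_2\ge1$ and $|b|_1\le\sqrt{n_0}\,e^L$. The largest of the $q$ numbers $s_1,\dots,s_k,0$ exceeds their mean by at least $|s|_\infty/q$. Hence

$$0<K(s)\le e^{-|s|_\infty/q}. \tag{6.6}$$

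Let $\mathsf G$ denote Euler's gamma function. After the substitution $x_j=e^{s_j}$, Dirichlet's integral gives

$$\widehat K(\eta):=\int e^{\mathrm i\eta\cdot s}K(s)\,ds=\mathsf G\Big(\frac1q-\mathrm i\sum_j\eta_j\Big)\prod_{j=1}^k\mathsf G\Big(\frac1q+\mathrm i\eta_j\Big).$$

The gamma function has no zeros. By Stirling's formula, $|\widehat K|\ge e^{-C_1L}$ on the cube $[-\pi L,\pi L]^k$. The trigonometric polynomial $\sum_\gamma b_\gamma e^{\mathrm i\eta\cdot\gamma}$ has mean square $|b|_2^2\ge1$ on that cube. Its product with $\widehat K$ is $\widehat\Phi$, so

$$\int|\Phi(s)|\,ds\ge\sup_\eta|\widehat\Phi(\eta)|\ge e^{-C_1L}. \tag{6.7}$$

By (6.6) and the bound on $|b|_1$, there is a constant $B$ such that the region $|s|_\infty>BL$ contributes at most $\frac12e^{-C_1L}$ to this integral. By (6.5), the remaining cube contributes at most

$$(2BL)^k\,e^{BL}\big(\varepsilon q^2n_0e^{BL}\big)^{1/2}\le e^{C_2L}\sqrt\varepsilon.$$

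Comparison with (6.7) gives $\varepsilon\ge e^{-CL}$, as claimed.

By Lemma 4.2, $N_\infty(q,\varepsilon)\ge L^{2q-2}$ whenever $\varepsilon<e^{-CL}$. Take the largest such $L$, or use $N_\infty\ge1$ if there is none. □

**Proof of the lower bound in Theorem 3.3.** We may assume $k\ge1$. Assign a real number $z_v$ to each binary word $v$ of length $|v|\le2k$, subject to $z_\emptyset=1$ and $z_v=0$ for $|v|=2k$. Define $4k\le q$ criteria by

$$V_{j,b}(z):=\sum_{|v|=j-1}(z_v-z_{vb})^2,\qquad1\le j\le2k,\quad b\in\{0,1\}.$$

For a word $w$ of length $2k$, let $z^w_v:=1-|v|/(2k)$ if $v$ is a prefix of $w$, and $z_v^w:=0$ otherwise. Then $V_{j,w_j}(z^w)=(2k)^{-2}$, and each of the other $2k$ costs is at most one. The total cost is thus at most $3k$. Since $16k^3\varepsilon\le1$, a superposition $z$ that approximates $z^w$ satisfies

$$V_{j,w_j}(z)\le\frac1{4k^2}+3k\varepsilon\le\Big(\frac2{3k}\Big)^2\qquad\forall j. \tag{6.8}$$

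Let $z'$ be the restriction of $z$ to words of length $k$. Following the first $k$ edges of $w$ and using (6.8), we find that the coordinate of $z'$ at $w_1\cdots w_k$ is at least $1/3$.

Next, from each word of length $k$, follow the letters $w_{k+1},\dots,w_{2k}$. These paths are disjoint and end where $z$ vanishes. The triangle inequality gives

$$|z'|\le\sum_{j=k+1}^{2k}V_{j,w_j}(z)^{1/2}\le2/3.$$

Let $W$ be the span of the restrictions of a generating set to words of length $k$. Since $w$ was arbitrary, each of the $2^k$ coordinate vectors has a projection on $W$ of length at least $1/2$. The squared lengths of these projections sum to $\dim W$. So $\dim W\ge2^{k-2}$, and Lemma 4.2 completes the proof. □

## 7 Proof of Proposition 3.5

Let $k:=\lfloor q/2\rfloor$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most the fraction $e^{-k/8}$ of the binary cube of dimension $k$. We also use the following consequence of (2.5) with $p=1$:

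$$\lambda\cdot V(u')\le\lambda\cdot V(u)+\varepsilon|V(u)|_1\qquad\forall\lambda\in[0,1]^q. \tag{7.1}$$

(a) If a lottery satisfies (7.1) for a given $\lambda$, so does one of its components. By the construction in Lemma 4.2, it is enough to consider static problems.

First take the $2k$ costs $(1\pm z_j)^2$ on $\mathbb R^k$. A point $s\in\{-1,1\}^k$ has total cost $4k$. Let $\lambda$ be the indicator of the costs that vanish at $s$. By (7.1), one of the $n$ points satisfies $|z-s|^2\le4k\varepsilon\le k/4$. Its sign vector differs from $s$ in at most $k/4$ places. Hence $n\ge e^{k/8}$.

Next take $V_i(z)=z_i^2$ for $i<q$ and $V_q(z)=|\mathbf 1-z|^2$ on $\mathbb R^{q-1}$. Each $s\in[1/2,1]^{q-1}$ is the minimizer for the weights $\lambda_i=1/s_i-1$ $(i<q)$ and $\lambda_q=1$, and its total cost is at most $q$. By (7.1), one of the $n$ points satisfies $|z-s|^2\le\varepsilon q$. Comparing volumes gives $n\ge c_q\varepsilon^{-(q-1)/2}$.

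(b) We use models with one state. An occupation measure is then a probability distribution on the actions. Suppose that every measure approximating an action $s$ gives it mass at least $3/4$. Choosing one such measure for each action produces a strictly diagonally dominant matrix. These measures are linearly independent, so $n$ is at least the number of actions.

For the first bound, choose greedily at least $e^{k/8}$ words in $\{0,1\}^k$ with mutual distances greater than $k/4$. Give the word $s$ the cost vector $(s,\mathbf 1-s)$. Apply (7.1) with $\lambda$ the indicator of the costs that vanish at $s$. The mass outside $s$ is then at most $4\varepsilon\le1/4$.

For the second bound, let $L:=\lfloor(8q\varepsilon)^{-1/2}\rfloor$, which we may assume to be positive. The actions are the points $s\in\{0,1/L,\dots,1\}^{q-1}$, with costs $c(s):=(s,|\mathbf 1-s|^2)$. For $\lambda:=(\mathbf 1-s,1/2)$,

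$$\lambda\cdot(c(s')-c(s))=|s'-s|^2/2.$$

Since $|c(s)|_1\le q$, the mass outside $s$ is at most $2L^2\varepsilon q\le1/4$. Thus $n\ge(L+1)^{q-1}\ge(8q\varepsilon)^{-(q-1)/2}$. □

## 8 Further remarks

**Constrained problems.** Given a generating set of $n$ policies, the costs of its superpositions are described by $q$ Gram matrices of order $n$. If the bounds $V(u)\le b$ are feasible, then some superposition violates them by at most $\varepsilon|b|_1$ in the chosen norm. Finding it is a convex program in $n$ variables, and the same matrices serve for every $b$.

**Two criteria.** For $q=2$ and $h\not\equiv0$, formula (5.3) and the spectral theorem give

$$\frac1{h(1,s)}=\int_{[0,1]}\frac{m(dx)}{x+s(1-x)}$$

for a finite measure $m$. Representations of this type are classical for composite materials [9]. Conversely, a measure with masses $m_j$ at finitely many points $x_j$ arises from the costs $\sum_jx_jz_j^2/m_j$ and $\sum_j(1-x_j)z_j^2/m_j$ on the hyperplane $\sum_jz_j=1$. By the reciprocity between Stieltjes and complete Bernstein functions [17, Chapter 7], the finite pointwise limits of the functions $h(1,\cdot)$ are exactly the complete Bernstein functions.

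**Further research.** We have counted policies and have not studied numerical stability. The weights in Lemma 5.1(b) are clustered, so the coefficients of a superposition may be large. Lists with the same orders and controlled coefficients would be useful.

One may also replace $|V(u)|_1$ in (2.5) by $|V(u)|_\infty$ when $p=\infty$. For fixed $\varepsilon$, Theorem 3.3 still gives the upper bound $\exp(q^{1/3+o(1)})$, but its lower bound does not carry over. We leave the order in that case open.
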